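# ZERO-ERROR LIST DECODING IN GROUP TESTING: THE SHARP CONSTANT FOR DESIGNS WITH SPARSE OVERLAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study non-adaptive group testing with $p$ items and $k=\Theta(p^\theta)$ defectives, where $\theta\in(0,1)$. For *every* defective set, the decoder must return a list of at most $L=o(p)$ items containing a fraction $1-\alpha$ of the defectives. For $\alpha=0$ and long lists, random coding uses about $ek\ln\frac pL$ tests, and it is a long-standing question whether the constant $e$ can be improved.

We show that it cannot be improved by any design with *sparse overlaps*, meaning that two random items rarely share two tests. Such designs need $(e-o(1))(1-\alpha)k\ln\frac pL$ tests under any decoder. When $L/k\to\infty$, we give a construction for every $\alpha$, which matches this bound for $\alpha\le\frac{\ln2}{1+\ln2}\approx0.409$. The constant $e$ is also optimal for zero-error two-stage testing whose first stage has sparse overlaps. The question for unrestricted designs remains open.

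**Keywords:** Group testing, list decoding, partial recovery, zero-error recovery, list-disjunct matrices

## 1. INTRODUCTION

In group testing, an unknown set $S\subseteq\{1,\dots,p\}$ of $k$ defective items is probed by pooled tests, and a test is positive exactly when it contains a defective. A non-adaptive design with $n$ tests assigns to each item $x$ the set $T_x\subseteq\{1,\dots,n\}$ of tests containing it. The decoder observes the set of positive tests,
$$T_S=\bigcup_{x\in S}T_x .$$

Scarlett and Cevher [1] asked how many tests are saved if the decoder only has to output a list $\mathcal L$ satisfying
$$|\mathcal L|\le L,\qquad |\mathcal L\cap S|\ge(1-\alpha)k. \tag{1}$$
For a random defective set and $L=o(p)$, they proved that $(1-\alpha-o(1))k\log_2\frac pL$ tests are still necessary.

The relaxation matters much more when no errors are allowed. Exact recovery of every defective set needs $\Omega(\min\{k^2,p\})$ tests [2], whereas (1) can be guaranteed with $O(k\log p)$. We say that a design is *$(L,\alpha)$-decodable* if some decoder satisfies (1) for every $S$ of size $k$. Our goal is to find the leading constant in the number of tests.

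Throughout, $\theta\in(0,1)$ and $\alpha\in[0,1)$ are fixed, $p\to\infty$, and
$$k=\Theta(p^\theta),\qquad k\le L=o(p),\qquad \Lambda:=\ln\frac pL .$$

### 1.1. Previous Work

The case $\alpha=0$ corresponds to the list-decoding superimposed codes of D'yachkov and Rykov [3], also called list-disjunct matrices. For lists of size $2k$, the optimal order $k\log\frac pk$ is known, and it gives order-optimal two-stage algorithms [4–6].

The optimal constant is not known. For fixed $k$ and growing list size, the best known rate is
$$\log_2\Big(1+\frac{(k-1)^{k-1}}{k^k}\Big)\sim\frac{\log_2e}{ek},$$
while counting gives the upper bound $1/k$ [7]; see also [8]. As coefficients of $k\Lambda$, these correspond to $e\approx2.718$ and $1/\ln2\approx1.443$.

Mézard and Toninelli [9] used the FKG inequality to obtain the intermediate coefficient $1/(\ln2)^2\approx2.081$ for two-stage testing of random defectives. McMorrow and Scarlett [10] found the same coefficient for recovering a slightly enlarged superset of a random $S$ when $\theta\ge\frac12$. That coefficient is achievable for typical defective sets, so a stronger converse has to construct atypical ones.

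For partial recovery with fixed $k$, Vorobyev [11] showed that $\lfloor k/2\rfloor+1$ defectives can always be found in two stages at rate $1/k$. Csűrös and Ruszinkó [12] showed that identifying even one defective non-adaptively with zero error limits the rate to $O(1/k)$.

The constant $e$ also appears in chosen-insertion attacks on Bloom filters [13]. There the hash functions are random, and the attacker searches for items with disjoint hash locations. In our problem the designer chooses all the sets $T_x$, and may choose them to defeat such an attack.

### 1.2. Contributions

Our main result is a converse with coefficient $e(1-\alpha)$ for all designs with sparse overlaps (Definition 1). This is a single average condition on pairs of items. It requires no randomness, regularity or minimum distance. To our knowledge, no converse matching random coding was known for a class of comparable generality.

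We also give a construction for all $\alpha$ when $L/k\to\infty$. For such list sizes, the two results determine the optimal number of tests within the class for $\alpha\le0.409$. For larger $\alpha$, a gap remains.

## 2. MAIN RESULTS

We state and discuss the results here, and prove them in Section 3.

### 2.1. Negative Result

**Definition 1.** A sequence of designs has *sparse overlaps* if there is a set $\mathcal E$ of $o(n)$ tests such that independent uniformly random items $X,X'$ satisfy
$$\mathbb P\big[\,|(T_X\cap T_{X'})\setminus\mathcal E|\ge2\,\big]=O\Big(\frac1{k\Lambda^C}\Big)\quad\text{for every fixed }C. \tag{2}$$

For comparison, consider $O(k\Lambda)$ tests of size $O(p/k)$. The probability in (2) is then always $O(\Lambda/k)$, and any bound of the form $k^{-1-\delta}$ with $\delta>0$ implies (2).

In particular, (2) holds if each item is in polylogarithmically many tests and any two tests share at most $p/k^{1+\delta}$ items. With their usual parameters, typical Bernoulli designs, typical constant-column designs, and Kautz–Singleton designs built on a full Reed–Solomon code all qualify. Designs in which most tests share a constant fraction of their items with another test generally do not.

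**Theorem 1.** *Every sequence of $(L,\alpha)$-decodable designs with sparse overlaps satisfies*
$$n\ge e(1-\alpha)\Big(k\ln\frac pL\Big)(1-o(1)). \tag{3}$$

This exceeds the bound of [1] by the factor $e\ln2\approx1.884$.

The theorem follows from a purely combinatorial statement. Say that a set $K$ of items *covers* an item $x$ if $T_x\subseteq T_K$.

**Proposition 1.** *There are constants $\delta_\epsilon>0$, with $\delta_\epsilon\to0$ as $\epsilon\to0$, such that the following holds for each fixed $\epsilon\in(0,\frac1{10})$. Consider a sequence of designs, with integers $m$ and reals $N\to\infty$ satisfying $n\le Nm$ and $m\ge N^{30}$. Suppose that for some set $\mathcal E$ of $o(Nm)$ tests,*
$$\eta:=m\,\mathbb P\big[\,|(T_X\cap T_{X'})\setminus\mathcal E|\ge2\,\big]=O(N^{-C})\quad\text{for every fixed }C.$$
*Then, for large $N$, some set of at most $(1+5\epsilon)m$ items covers at least*
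$$p\exp\Big(-(1+\epsilon)\frac n{em}-3\delta_\epsilon N\Big)$$
*items.*

### 2.2. Positive Result

Let $\alpha_0=\frac{\ln2}{1+\ln2}$, and define
$$F(\alpha)=\begin{cases}e(1-\alpha),&0\le\alpha\le\alpha_0,\\ \alpha\,2^{(1-\alpha)/\alpha}/\ln2,&\alpha_0\le\alpha\le\frac12,\\ 1/\ln2,&\frac12\le\alpha<1.\end{cases}$$

**Theorem 2.** *If $L/k\to\infty$, there are $(L,\alpha)$-decodable designs with sparse overlaps such that*
$$n\le F(\alpha)\Big(k\ln\frac pL\Big)(1+o(1)). \tag{4}$$

Hence (3) is tight when $\alpha\le\alpha_0$ and $L/k\to\infty$.

The value $F(0)=e$ is the classical random coding constant. The value $1/\ln2$ for $\alpha\ge\frac12$ is the growing-$k$ counterpart of Vorobyev's result [11]. Our proof uses a greedy list construction like his, together with the grouping method of [1].

### 2.3. Two-Stage Testing

The next result allows arbitrary pooled tests in the second stage. Here Definition 1 is applied with $L=k$.

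**Corollary 1.** *Among deterministic two-stage algorithms that identify every defective set of size $k$ and whose first stage has sparse overlaps, the optimal worst-case number of tests is $(e+o(1))k\ln\frac pk$.*

## 3. PROOFS

### 3.1. Proof of Proposition 1

Consider a test containing a fraction $\nu/m$ of the items. It is hit by $m$ random items with probability about $1-e^{-\nu}$. If the items could be selected without collisions, this probability would rise to $\nu$ (for $\nu\le1$). If in addition different tests were hit independently, the test would contribute $\frac\nu m\ln\frac1\nu\le\frac1{em}$ to the covering exponent.

We therefore select items one at a time, steering them away from tests already hit. The design may offer too little freedom for this, because many items may agree on a large set of tests. Such a set is cheap to cover directly, however. We split each item into a part that is covered directly and a part that is steered, and show that every test can then be handled at cost about $\frac1{em}$ or less.

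Several ingredients are adapted from elsewhere. The selection is a semi-random process in the tradition of [14, 15], with equalizing coin flips as in [16]. The splitting is inspired by spread decompositions [17, 18], and its analysis uses a Jensen argument from [19]. The treatment of leftover tests follows [9].

Implied constants may depend on $\epsilon$. For a vector $c$ indexed by tests, we write $c(A)=\sum_{i\in A}c_i$.

#### Step 1: Preliminaries

We may assume that no test is empty. Define
$$\nu_i=m\,\mathbb P[i\in T_X],\qquad \sigma_i=1-e^{-\epsilon\nu_i},\qquad \psi(s)=s\ln\frac1{1-e^{-s}}.$$
The function $\psi$ increases up to $s=\ln2$, where it equals $(\ln2)^2$, and then decreases. It tends to zero at $0$ and at $\infty$. We take
$$\delta_\epsilon=\epsilon^{-1}\max\{\psi(\epsilon^3),\psi(1/\epsilon)\}.$$

Call test $i$ *active* if $i\notin\mathcal E$ and $\epsilon^2\le\nu_i\le\epsilon^{-2}$. Since $\nu_i\ln(1/\sigma_i)=\psi(\epsilon\nu_i)/\epsilon$,
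$$\frac1m\sum_{i\text{ inactive}}\nu_i\ln\frac1{\sigma_i}\le\delta_\epsilon N+o(N). \tag{5}$$

Until Step 6, only active tests are considered. We use the symbol $x$ both for an item and for its set of active tests.

The average of $|x|$ is at most $N\epsilon^{-2}$, so at least half of the items have $|x|\le N^2$. Let $\mu$ be the uniform distribution on these items. For independent $x,y\sim\mu$ and any test $i$, active or not,
$$m\,\mathbb P[i\in T_x]\le2\nu_i,\qquad m\,\mathbb P[\,|x\cap y|\ge2\,]\le4\eta. \tag{6}$$

#### Step 2: The cost of one test

In the following lemma, $u$ and $v$ will be the unsteered and steered loads of a test, and $c$ will limit the strength of the steering. Given $u,v\ge0$ with $e(u+v)<m$, and $c\in[0,1]$, define $q(0)=0$ and
$$q(t+1)=q(t)+\frac{u(1-q(t))+v\min\{e^c(1-q(t)),1\}}m. \tag{7}$$
Then $q(t)<1$ for all $t$. Put $s=-\ln(1-q(m))$.

**Lemma 1.** *If $c=\min\{1,\frac1{es}\}$, then $uc+v\ln\frac1{q(m)}\le\frac1e$. The second term is read as zero when $v=0$.*

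*Proof.* Assume $u+v>0$. Write $q=q(m)$, $\ell=\ln(1/q)$, $H=uc+v\ell$ and $\omega=uc/H$. Let $Z(z)=\min\{e^c(1-z),1\}$. The increment in (7) is non-increasing in $q(t)$, so
$$1\le\int_0^q\frac{dz}{u(1-z)+vZ(z)}=\frac1H\int_0^q\frac{dz}{\omega\frac{1-z}c+(1-\omega)\frac{Z(z)}\ell}.$$
Convexity of the reciprocal gives
$$H\le\omega\,cs+(1-\omega)\,\ell I,\qquad I:=\int_0^q\frac{dz}{Z(z)}.$$
Since $cs\le1/e$, it remains to show that $\ell I\le1/e$.

If $s\le c$, then $I=q$, and $q\ln(1/q)\le1/e$.

If $s>c$, then $c=1/(es)$ and $s>e^{-1/2}$. Now $I=1-e^{-c}+e^{-c}(s-c)$, so
$$\ell I=\psi(s)G(c),\qquad G(c):=e^{-c}+ec\int_0^cte^{-t}\,dt.$$
On $[0,1]$, the second term of $G$ is a product of non-negative increasing convex functions. Hence $G$ is convex there, and on any subinterval it is bounded by its values at the endpoints.

At $s=e^{-1/2},\,1.1,\,1.6,\,\infty$, the values of $G(\frac1{es})$ are $0.749\ldots$, $0.756\ldots$, $0.808\ldots$ and $1$. Together with the monotonicity of $\psi$, this gives the following upper bounds.

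| Range of $s$ | $\psi(s)$ | $G(c)$ | Product |
|---|---|---|---|
| $[e^{-1/2},1.1]$ | $0.481$ | $0.76$ | $0.366$ |
| $[1.1,1.6]$ | $0.446$ | $0.81$ | $0.362$ |
| $[1.6,\infty)$ | $0.361$ | $1$ | $0.361$ |

Each product is less than $1/e=0.3678\ldots$ ∎

#### Step 3: Splitting the items

Set $\gamma=N^{-25}$ and $b=\lceil\epsilon m/N^2\rceil$. Draw $\lfloor N^2\rfloor$ independent *banks*, each consisting of $b$ independent samples from $\mu$. The banks contain at most $2\epsilon m$ items in total. Let $R$ be the set of tests that they hit.

A *splitting* is a distribution $\hat\mu$ on pairs $(x,P)$ with $x\sim\mu$ and $P\subseteq x$. The set $P$ will be the steered part of $x$.

Let $c$ be a vector with entries in $[0,1]$. We call a splitting *$c$-admissible* if it has two properties. First, for independent $(x,P)\sim\hat\mu$ and $y\sim\mu$,
$$m\,\mathbb E\big[e^{c(P\cap y)}\mathbb 1\{|x\cap y|\ge2\}\big]\le2\gamma. \tag{8}$$
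Second, for every $x$ in the support of $\mu$ and every non-negative vector $\ell$,
$$\ln\mathbb E_R\big[e^{-\ell(x\setminus R)}\big]\ge-\mathbb E_{P|x}\big[(1+\epsilon)c(x\setminus P)+\ell(P)\big]. \tag{9}$$

**Lemma 2.** *For large $N$, every such $c$ has a $c$-admissible splitting.*

*Proof.* Let $h=\epsilon^{-1}\ln\frac{2N^2}{\epsilon\gamma}$. Since $e^h=N^{O(1)}$, we have $4\eta e^h\le\gamma$ for large $N$. For a set $P$ of tests, put
$$f_P(y)=e^{c(P\cap y)}\mathbb 1\{c(P\cap y)\ge h\},\qquad \kappa_P=\mathbb E_{y\sim\mu}f_P(y).$$
Start with $P=x$. While $m\kappa_P>\gamma$, draw $y$ with probability $\mu(y)f_P(y)/\kappa_P$ and replace $P$ by $P\setminus y$. Each round removes at least one test, so the procedure stops. Its output defines $\hat\mu$.

In (8), the terms with $c(P\cap y)\ge h$ contribute at most $\gamma$, by the stopping rule. The other terms contribute at most $4\eta e^h\le\gamma$, by (6).

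For (9), let $R_j$ be the set of tests hit by $j$ banks, and let $\Phi_j(P)=\mathbb E\,e^{-\ell(P\setminus R_j)}$. Write $P'$ for the output of the procedure started at $P$. We show by induction on $j$ that, whenever $|P|\le j$,
$$\ln\Phi_j(P)\ge-\mathbb E\big[(1+\epsilon)c(P\setminus P')+\ell(P')\big]. \tag{10}$$
This is immediate if the procedure stops at $P$, and in particular if $j=0$.

Otherwise, let $f=f_P/\kappa_P$, and let $Y_1,\dots,Y_b$ be the first bank. The other banks are independent of it, and a maximum is at least a weighted average. With the convention $0/0=0$,
$$\Phi_j(P)\ge\mathbb E\,\frac{\sum_af(Y_a)\Phi_{j-1}(P\setminus Y_a)}{\sum_af(Y_a)}\ge\sum_y\mu(y)f(y)\,\frac{\Phi_{j-1}(P\setminus y)}{1+f(y)/b}.$$
The second inequality uses symmetry, Jensen's inequality, and $\mathbb E\sum_{a\ge2}f(Y_a)\le b$.

If $f(y)>0$, then $c(P\cap y)\ge h$. Since $\kappa_P>\gamma/m$, it follows that
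$$1+\frac{f(y)}b\le\frac{2N^2}{\epsilon\gamma}\,e^{c(P\cap y)}\le e^{(1+\epsilon)c(P\cap y)}.$$
Taking logarithms, and applying Jensen's inequality and the induction hypothesis, proves (10). The case $P=x$, $j=\lfloor N^2\rfloor$ is (9). ∎

We now choose $c$ and $\hat\mu$ together. For any pair $(c,\hat\mu)$, define
$$u_i=m\,\hat\mu(i\in x\setminus P),\qquad v_i=m\,\hat\mu(i\in P).$$
These are $O(1)$ by (6). Let $q_i(t)$ and $s_i$ be given by (7) with parameters $(u_i,v_i,c_i)$. Put $c_i'=\min\{1,\frac1{es_i}\}$, with $c_i'=1$ when $s_i=0$. Then $c'$ is a continuous function of $(c,\hat\mu)$.

Consider the correspondence
$$(c,\hat\mu)\mapsto\{c'\}\times\{c\text{-admissible splittings}\}.$$
Its domain is compact, convex and finite-dimensional. Its values are non-empty by Lemma 2. Conditions (8) and (9) are linear in $\hat\mu$ and closed in $(c,\hat\mu)$, so the values are convex and the graph is closed. Kakutani's theorem therefore gives a fixed point, which we use from now on.

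The splitting is $c$-admissible, and Lemma 1 applies to every test. Define
$$\ell_i=-\ln\big(q_i(m)+(1-q_i(m))\sigma_i\big),$$
so that $0\le\ell_i\le\ln(1/q_i(m))$. We obtain
$$\mathbb E_{\hat\mu}\big[c(x\setminus P)+\ell(P)\big]=\frac1m\sum_i(u_ic_i+v_i\ell_i)\le\frac n{em}. \tag{11}$$

#### Step 4: The selection process

We construct random sets $\emptyset=V_0\subseteq\dots\subseteq V_m$ of *marked* tests. At time $t<m$, define $\varphi_i(0)$ and $\varphi_i(1)$ by
$$\varphi_i(0)=\min\Big\{e^{c_i},\frac1{1-q_i(t)}\Big\},\qquad q_i(t)\varphi_i(1)+(1-q_i(t))\varphi_i(0)=1,$$
taking $\varphi_i(1)=1$ if $q_i(t)=0$. We suppress the dependence on $t$. Note that
$$0\le\varphi_i(1)\le1\le\varphi_i(0)\le e^{c_i}.$$
Let $r_i(t)=(u_i+v_i\varphi_i(0))/m$, which is $O(1/m)$. Then (7) reads
$$q_i(t+1)=q_i(t)+(1-q_i(t))r_i(t).$$

Given $V_t$, define
$$w(P)=\prod_{i\in P}\varphi_i(\mathbb 1\{i\in V_t\}),\qquad W=\mathbb E_{\hat\mu}\,w(P),\qquad W_{ij}=m\,\mathbb E_{\hat\mu}\big[w(P)\mathbb 1\{i,j\in x\}\big].$$
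Set $\tau=N^{-16}$. Call an item *blocked* if it contains distinct tests $i,j$ with $W_{ij}>\tau$.

Select at most one pair, choosing $(x,P)$ with probability $\hat\mu(x,P)w(P)/\max\{1,W\}$ if $x$ is not blocked. Let $\pi_i$ be the probability that an item containing $i$ is selected. Using independent coins, treat each unmarked test $i$ as follows.

- If the selected item contains $i$, mark it with probability $\min\{1,r_i/\pi_i\}$.
- Otherwise, mark it with probability $(r_i-\pi_i)_+/(1-\pi_i)$, which is at most $r_i$. Call such a mark *artificial*.

Let $J_t=V_{t+1}\setminus V_t$. Given the past, distinct unmarked tests $i,j$ satisfy
$$\mathbb P[i\in J_t]=r_i(t),\qquad \mathbb P[i,j\in J_t]\le\frac\tau m+3r_ir_j\le\frac{2\tau}m. \tag{12}$$
The conditional probability that $i$ receives an artificial mark is $(r_i-\pi_i)_+$.

#### Step 5: Analysis of the process

Let $\mathcal G$ be the event that at most $\epsilon m$ artificial marks are made. Covering a given item is a rare event, so it is not enough to show that $\mathcal G$ is likely. We need the following joint estimate.

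**Lemma 3.** *For large $N$, every set $A$ of at most $N^2$ active tests satisfies*
$$\mathbb E\Big[\mathbb 1_{\mathcal G}\prod_{i\in A\setminus V_m}\sigma_i\Big]\ge\frac12e^{-\ell(A)}.$$

*Proof.* All estimates below are uniform in $A$ and $t$.

**(a) Change of measure.** Define $\lambda_i(m)=\sigma_i$ and
$$\lambda_i(t)=r_i(t)+(1-r_i(t))\lambda_i(t+1),$$
so that $\lambda_i(0)=e^{-\ell_i}$. Let $\beta_i(t)=1/\lambda_i(t+1)-1$. This is non-negative, and it is $O(1)$ because $\lambda_i\ge\sigma_i\ge1-e^{-\epsilon^3}$. Put
$$M_t=\prod_{i\in A\setminus V_t}\lambda_i(t),\qquad \rho_t=\sum_{i\in A\setminus V_t}r_i\beta_i,\qquad D_t=\frac{1+\sum_{i\in A\cap J_t}\beta_i}{1+\rho_t}.$$
Then $\rho_t=O(N^2/m)$ and $D_t=O(N^2)$. By (12), $D_t$ has conditional mean one. Moreover,
$$\frac{M_{t+1}}{M_t}=\frac{\prod_{i\in A\cap J_t}(1+\beta_i)}{\prod_{i\in A\setminus V_t}(1+r_i\beta_i)}\ge D_t(1+\rho_t)e^{-\rho_t}\ge D_te^{-\rho_t^2}.$$
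Let $\mathbb Q$ be the law with density $\prod_{t<m}D_t$ with respect to the law of the process. Then
$$\mathbb E[\mathbb 1_{\mathcal G}M_m]\ge e^{-\ell(A)}\,e^{-O(N^4/m)}\,\mathbb Q[\mathcal G].$$
It remains to show that $\mathbb Q[\mathcal G]\to1$.

**(b) Approximate independence under $\mathbb Q$.** Let $\tilde r_i=r_i(1+\beta_i\mathbb 1\{i\in A\})$, which is deterministic. By (12), given the past, distinct unmarked tests satisfy
$$\mathbb Q[i\in J_t]=\tilde r_i(t)+O(N^2\tau/m),\qquad \mathbb Q[i,j\in J_t]=O(N^2\tau/m). \tag{13}$$
Put $\tilde q_i(t)=1-\prod_{t'<t}(1-\tilde r_i(t'))$.

Let $B$ be a set of at most $2N^2$ tests. For $i\in B$, let $f_i:\{0,1\}\to[0,\infty)$ be non-increasing, with $f_i(0)>0$. We claim that
$$\mathbb E_{\mathbb Q}\prod_{i\in B}f_i(\mathbb 1\{i\in V_t\})=(1+O(N^{-10}))\prod_{i\in B}\big(\tilde q_i(t)f_i(1)+(1-\tilde q_i(t))f_i(0)\big). \tag{14}$$

To prove this, set $g_i(t)=f_i(0)$ and, for times $j<t$,
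$$g_i(j)=\tilde r_i(j)f_i(1)+(1-\tilde r_i(j))g_i(j+1).$$
Let $\Pi_j=\prod_{i\in B\cap V_j}f_i(1)\prod_{i\in B\setminus V_j}g_i(j)$. The products on the left and right of (14) are $\Pi_t$ and $\Pi_0$, respectively. With $d_i=1-f_i(1)/g_i(j+1)\in[0,1]$, we have
$$\Pi_{j+1}=\Pi_j\,\frac{\prod_{i\in B\cap J_j}(1-d_i)}{\prod_{i\in B\setminus V_j}(1-\tilde r_id_i)}.$$
Apply the inequalities
$$1-\sum_i a_i\le\prod_i(1-a_i)\le1-\sum_i a_i+\sum_{i<i'}a_ia_{i'},\qquad a_i\in[0,1].$$
By (13), both the denominator and the conditional mean of the numerator equal
$$1-\sum_{i\in B\setminus V_j}\tilde r_id_i+O(N^6\tau/m),$$
where the sum is $o(1)$. Each step thus changes the mean by a factor $1+O(N^{-10}/m)$, which proves (14).

We have $\tilde q_i=q_i$ outside $A$ and $\tilde q_i\ge q_i$ on $A$. So under the Bernoulli$(\tilde q_i(t))$ law, $\varphi_i$ has mean one outside $A$ and mean at most one on $A$. Its second moment is at most $e^{c_i}$. Hence there is $\xi=O(N^{-10})$ such that, for sets $P,P'$ of size at most $N^2$,
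$$\mathbb E_{\mathbb Q}\,w(P)\ge1-\xi\ \text{ if }P\cap A=\emptyset,\qquad \mathbb E_{\mathbb Q}[w(P)w(P')]\le(1+\xi)e^{c(P\cap P')}. \tag{15}$$

**(c) Counting artificial marks.** Fix $t$. Let $a_{P,i}=\varphi_i(0)$ if $i\in P$, and $a_{P,i}=1$ otherwise, so that $a_{P,i}\le e$. Define
$$W_i=m\,\mathbb E_{\hat\mu}\big[\mathbb 1\{i\in x\}\,a_{P,i}\,w(P\setminus\{i\})\big],\qquad U=\mathbb E_{\hat\mu}\big[w(P)\mathbb 1\{x\text{ blocked}\}\big].$$
For unmarked $i$, the quantity $W_i/m$ is the total weight of pairs whose item contains $i$, before blocking and normalization. These two operations remove total weight at most $U+|W-1|$, and each item has at most $N^2$ tests. Therefore
$$\sum_{i\notin V_t}(r_i-\pi_i)_+\le\frac1m\sum_i|W_i-mr_i|+N^2\big(U+|W-1|\big). \tag{16}$$

We bound the terms in turn. Note that $m\,\mathbb E_{\hat\mu}[\mathbb 1\{i\in x\}a_{P,i}]=mr_i=O(1)$. For independent $(x,P)\sim\hat\mu$ and $y\sim\mu$, put
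$$\chi_i=m\,\mathbb P[i\in x,\ x\cap A\ne\emptyset],\qquad \Gamma_i=m^2\,\mathbb E\big[e^{c(P\cap y)}\mathbb 1\{i\in x\cap y,\ |x\cap y|\ge2\}\big].$$
By (15),
$$\mathbb E_{\mathbb Q}W_i\ge(1-\xi)(mr_i-e\chi_i),\qquad \mathbb E_{\mathbb Q}W_i^2\le(1+\xi)\big((mr_i)^2+e^2\Gamma_i\big).$$
In the second bound, the term $(mr_i)^2$ accounts for pairs of items that meet only in $i$. It follows that
$$\mathbb E_{\mathbb Q}(W_i-mr_i)^2=O(\xi+\chi_i+\Gamma_i).$$
Now $\sum_i\chi_i=O(N^4)$ by (6), and $\sum_i\Gamma_i\le2\gamma N^2m$ by (8). The mean squares therefore sum to $O(N^{-9}m)$. Since $n\le Nm$, Cauchy–Schwarz gives
$$\frac1m\sum_i\mathbb E_{\mathbb Q}|W_i-mr_i|=O(N^{-4}).$$

Next, (6) gives $\mathbb P[x\cap A\ne\emptyset]=O(N^2/m)$ and $\mathbb P[x\cap y\ne\emptyset]=O(N/m)$. Using (15), and separating overlaps of size zero, one, and at least two, we get
$$\mathbb E_{\mathbb Q}W\ge(1-\xi)\big(1-O(N^2/m)\big),\qquad \mathbb E_{\mathbb Q}W^2\le(1+\xi)\big(1+O(N/m)+2\gamma/m\big).$$
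Hence $\mathbb E_{\mathbb Q}|W-1|=O(N^{-5})$.

Finally, $\mathbb 1\{x\text{ blocked}\}\le\tau^{-1}\sum_{\{i,j\}\subseteq x}W_{ij}$, where the sum is over pairs of distinct tests. Expanding $W_{ij}$ and using (15) and (8),
$$\mathbb E_{\mathbb Q}U\le\frac{(1+\xi)m}\tau\,\mathbb E\Big[\binom{|x\cap y|}2e^{c(P\cap y)}\Big]=O(N^4\gamma/\tau)=O(N^{-5}).$$

Thus the left side of (16) has $\mathbb Q$-mean $O(N^{-3})$. Passing from $\mathbb P$ to $\mathbb Q$ multiplies one-step conditional probabilities by at most $\max D_t=O(N^2)$. So under $\mathbb Q$, the expected number of artificial marks is $O(1/N)$ per step and $O(m/N)$ in total. Markov's inequality gives $\mathbb Q[\mathcal G]\ge1-O(1/N)$. ∎

#### Step 6: Assembling the covering set

Run the selection process independently of the banks. Independently of both, *sprinkle* each item with probability $1-e^{-\epsilon m/p}$. Let $K$ consist of the bank items, the selected items, one item from each artificially marked test, and the sprinkled items. Then $K$ hits every test in $R\cup V_m$.

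The sprinkled items hit test $i$ with probability $\sigma_i$. By Harris's inequality [20], increasing events under a product measure are positively correlated. So the sprinkled items hit all the tests in any given set with probability at least the product of the corresponding $\sigma_i$.

Fix $x$ in the support of $\mu$. Condition on $R$, apply Lemma 3 with $A=x\setminus R$, and then use (9). This gives
$$\mathbb P[\mathcal G,\ K\text{ covers }x]\ge\frac12\exp\Big(-\mathbb E_{P|x}\big[(1+\epsilon)c(x\setminus P)+\ell(P)\big]-\sum_{i\in T_x\text{ inactive}}\ln\frac1{\sigma_i}\Big).$$
Now average over $x\sim\mu$. Jensen's inequality, with (5), (6) and (11), yields
$$\mathbb E\big[\mathbb 1_{\mathcal G}\,\mu(\text{items covered by }K)\big]\ge\frac12\exp\Big(-(1+\epsilon)\frac n{em}-2\delta_\epsilon N-o(N)\Big). \tag{17}$$

The right side is $e^{-O(N)}$. The probability of sprinkling more than $2\epsilon m$ items is at most $e^{-\epsilon m/3}$, which is negligible in comparison. Hence there is an outcome in which $\mathcal G$ holds, at most $2\epsilon m$ items are sprinkled, and the covered items have $\mu$-measure at least half the right side of (17).

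In this outcome, $|K|\le2\epsilon m+m+\epsilon m+2\epsilon m$. Since $\mu$ is uniform on at least $p/2$ items, the proposition follows. ∎

### 3.2. Proof of Theorem 1

Suppose that $n\le(1-\zeta)e(1-\alpha)k\Lambda$ along a subsequence, for some $\zeta\in(0,1)$. Choose $\epsilon\in(0,\frac1{10})$ so small that
$$(1+\epsilon)(1+6\epsilon)(1-\zeta)+9\delta_\epsilon<1-\zeta/2.$$
Set $m=\lfloor(1-\alpha)k/(1+6\epsilon)\rfloor$ and $N=3\Lambda$. Eventually $n\le Nm$ and $m\ge N^{30}$, and (2) gives the required bound on $\eta$. Proposition 1 provides a set $K$ such that
$$|K|\le\frac{1+5\epsilon}{1+6\epsilon}(1-\alpha)k,\qquad K\text{ covers at least }pe^{-(1-\zeta/2)\Lambda}=Le^{\zeta\Lambda/2}\text{ items}. \tag{18}$$

Let $\mathcal L$ be the list returned when the positive tests are $T_K$. For large $p$, the set $K$ covers at least $L+k$ items. We can therefore add to $K$ a further $k-|K|$ covered items from outside $\mathcal L\cup K$.

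The resulting set $S$ has size $k$ and satisfies $T_S=T_K$. But $|\mathcal L\cap S|\le|K|<(1-\alpha)k$, which contradicts (1). ∎

### 3.3. Proof of Theorem 2

For $a>0$ and $b\ge0$, let
$$f(a,b)=\min_{t\ge a/\ln2}te^{b/t}.$$
This function is non-decreasing in $a$, and it is at least $eb$.

The value $f(a,1-a)$ equals $e(1-a)$ for $a\le\alpha_0$, and $a2^{(1-a)/a}/\ln2$ for $a\ge\alpha_0$. It decreases until $a=\ln2$ and then increases. It equals $1/\ln2$ at both $a=\frac12$ and $a=1$. Consequently,
$$F(\alpha)=\sup_{\alpha<a\le1}f(a,1-a)\ge e(1-\alpha). \tag{19}$$

**The design.** Fix $\epsilon\in(0,1)$ and a large integer $D=D(\epsilon,\alpha)$. Set
$$\Delta=\lceil\Lambda\rceil,\qquad n=\lceil(1+\epsilon)^2F(\alpha)k\Delta\rceil.$$
Partition the items into groups of size $\lfloor L/(Dk)\rfloor$, with possibly one smaller group. The number of groups is $p'\le3Dke^\Delta$. Each group independently draws $\Delta$ uniformly random tests with replacement, and all its items join these tests.

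We show that, with high probability, every possible set $Y$ of positive tests can be decoded using at most $Dk$ groups. These groups contain at most $L$ items.

**Few positive tests.** Suppose that $|Y|\le(1+\epsilon)(1-\alpha)k\Delta$. The decoder lists every group whose tests all lie in $Y$, so the list contains all of $S$.

By (19), $|Y|/n\le1/(e(1+\epsilon))$. The probability that some such $Y$ produces $Dk$ or more groups is at most
$$2^n\binom{p'}{Dk}\big(e(1+\epsilon)\big)^{-\Delta Dk}\le2^n(3e)^{Dk}(1+\epsilon)^{-\Delta Dk}.$$
This tends to zero when $D$ is large enough.

**Many positive tests.** Suppose that $|Y|>(1+\epsilon)(1-\alpha)k\Delta$. Call a set of at most $k$ groups an *explanation* if the union of their tests is $Y$. Every explanation has more than $(1+\epsilon)(1-\alpha)k$ groups.

Start with an empty list. While some explanation has fewer than $(1-\alpha)k$ listed groups, add all of its groups. The groups meeting $S$ form an explanation, so the final list contains at least $(1-\alpha)k$ defectives. It suffices to show that the decoder never completes $D$ rounds.

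Consider a round whose explanation has $bk$ previously listed groups and $h=ak$ new groups. Then
$$b<1-\alpha,\qquad a+b\le1,\qquad a\ge\epsilon(1-\alpha),$$
and (19) gives $f(a,b)\le f(1-b,b)\le F(\alpha)$.

Fix $Y$ and the identities of the groups in all rounds, and condition on the draws of the groups from earlier rounds. Suppose that the previously listed part of the current explanation hits $u\le bk\Delta$ tests of $Y$. The $B=h\Delta$ new draws must all lie in $Y$ and hit its other $|Y|-u$ tests. For any $0<z\le\ln2$, this has probability
$$\frac{B!}{n^B}\,[\zeta^B]\Big(e^{u\zeta}(e^\zeta-1)^{|Y|-u}\Big)\le\frac{B!\,e^{uz}}{(nz)^B},$$
where $[\zeta^B]$ extracts a power series coefficient.

Take $z=a/t$, where $t$ attains $f(a,b)$. Using $B!\le3\sqrt B(B/e)^B$, the probability is at most
$$3\sqrt{k\Delta}\,\Big(\frac{k\Delta f(a,b)}{en}\Big)^B\le3\sqrt{k\Delta}\,\big(e(1+\epsilon)^2\big)^{-h\Delta}.$$

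In each of the first $D$ rounds, there are at most $2^{Dk}$ choices for the previously listed part and at most $k$ values of $h$. The number of choices for the new part is $\binom{p'}h\le e^{3Dk}e^{h\Delta}$. So the probability that some $Y$ allows $D$ rounds is at most
$$2^n\Big(3k\sqrt{k\Delta}\;2^{Dk}e^{3Dk}(1+\epsilon)^{-2\epsilon(1-\alpha)k\Delta}\Big)^D.$$
Since $n=O(k\Delta)$ and $\Delta\to\infty$, this also tends to zero when $D$ is large enough.

**Overlaps.** Two random items lie in the same group with probability at most $e^{-\Lambda}/k$. Two distinct groups share at least two tests with probability at most $\Delta^4/n^2$. By Markov's inequality, with probability at least $\frac12$ the design satisfies
$$\mathbb P\big[\,|T_X\cap T_{X'}|\ge2\,\big]\le\frac{e^{-\Lambda}}k+\frac{2\Delta^4}{n^2},$$
which implies (2).

A design with all the required properties therefore exists for large $p$. Letting $\epsilon\to0$ sufficiently slowly, as $L/k\to\infty$ permits, gives (4). ∎

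### 3.4. Proof of Corollary 1

For the upper bound, apply Theorem 2 with $\alpha=0$ and $L=k\lceil\sqrt{\ln p}\,\rceil$, and test the listed items individually.

For the lower bound, suppose that at most $(1-\zeta)ek\ln\frac pk$ tests are used, along a subsequence. Apply (18) to the first stage, with $\alpha=0$ and $L=k$. We obtain a set $K$ with $d:=k-|K|=\Omega(k)$ that covers a set $C$ of $kp^{\Omega(1)}$ further items.

All sets $K\cup S'$ with $S'\subseteq C$ and $|S'|=d$ give the same first-stage outcome. A single second-stage design must therefore distinguish them.

A design is *$t$-disjunct* if no item is covered by $t$ other items. Bassalygo's bound (see [2]) states that a $t$-disjunct design on $M>t$ items has at least $\min\{M,\binom{t+2}2\}$ tests.

Take $t=\lfloor(d-1)/2\rfloor$, and split $C$ into two halves. The second stage has only $O(k\log p)$ tests, so it is not $t$-disjunct on either half. Thus, for $j=1,2$, half $j$ contains an item $x_j$ that is covered in the second stage by a set $S_j$ of $t$ other items from that half.

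Extend $S_1\cup S_2$ to a set $S_0\subseteq C\setminus\{x_1,x_2\}$ of size $d-1$. Then $K\cup S_0\cup\{x_1\}$ and $K\cup S_0\cup\{x_2\}$ give the same outcomes in both stages, a contradiction. ∎

## 4. CONCLUSION

For $k=\Theta(p^\theta)$, $k\ll L\ll p$ and $\alpha\le\frac{\ln2}{1+\ln2}$, we have shown that the best designs with sparse overlaps use $(e+o(1))(1-\alpha)k\ln\frac pL$ tests for zero-error list decoding. Within this class, random coding is optimal, and the same constant governs two-stage testing.

The main open problem is to remove the overlap condition. It enters only in Lemma 2, where it lets us ignore small shared sets of tests. Any design that beats the constant $e$ in our regime must violate (2). It would also be of interest to decide whether $F(\alpha)$ is optimal for $\alpha>\alpha_0$, and to treat fixed $k$, which our converse does not cover.

## 5. REFERENCES

[1] J. Scarlett and V. Cevher, "How little does non-exact recovery help in group testing?" in *Proc. IEEE ICASSP*, 2017.

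[2] A. G. D'yachkov and V. V. Rykov, "Bounds on the length of disjunctive codes," *Probl. Inf. Transm.*, vol. 18, 1982.

[3] A. G. D'yachkov and V. V. Rykov, "A survey of superimposed code theory," *Probl. Control Inf. Theory*, vol. 12, 1983.

[4] A. De Bonis, L. Gąsieniec, and U. Vaccaro, "Optimal two-stage algorithms for group testing problems," *SIAM J. Comput.*, vol. 34, 2005.

[5] D. Eppstein, M. T. Goodrich, and D. S. Hirschberg, "Improved combinatorial group testing algorithms for real-world problem sizes," *SIAM J. Comput.*, vol. 36, 2007.

[6] M. Cheraghchi, "Noise-resilient group testing: Limitations and constructions," arXiv:0811.2609.

[7] A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, and V. Yu. Shchukin, "Bounds on the rate of superimposed codes," arXiv:1401.0050.

[8] Y. Cheng and D.-Z. Du, "New constructions of one- and two-stage pooling designs," *J. Comput. Biol.*, vol. 15, 2008.

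[9] M. Mézard and C. Toninelli, "Group testing with random pools: Optimal two-stage algorithms," arXiv:0706.3104.

[10] D. McMorrow and J. Scarlett, "Optimal non-adaptive group testing with one-sided error guarantees," arXiv:2506.10374.

[11] I. Vorobyev, "A new algorithm for two-stage group testing," arXiv:1901.06740.

[12] M. Csűrös and M. Ruszinkó, "Single-user tracing and disjointly superimposed codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] T. Gerbet, A. Kumar, and C. Lauradoux, "The power of evil choices in Bloom filters," in *Proc. IEEE/IFIP DSN*, 2015.

[14] V. Rödl, "On a packing and covering problem," *European J. Combin.*, vol. 6, 1985.

[15] N. Pippenger and J. Spencer, "Asymptotic behavior of the chromatic index for hypergraphs," *J. Combin. Theory Ser. A*, vol. 51, 1989.

[16] M. Molloy and B. Reed, *Graph Colouring and the Probabilistic Method*. Springer, 2002.

[17] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, 2021.

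[18] A. Kupavskii and D. Zakharov, "Spread approximations for forbidden intersections problems," *Adv. Math.*, vol. 445, 2024.

[19] M. H. Yassaee, M. R. Aref, and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," in *Proc. IEEE ISIT*, 2013.

[20] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.
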